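\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\agr}{\operatorname{agr}}
\newcommand{\proofof}[1]{\medskip\noindent\underline{\textit{Proof of #1.}}\ }

\title{Limited attention and revealed preference:\\ How much its specifications can disagree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Optimal, salient, and competitive limited attention \citep{CP} each share a preference with the models of choice to which they are equivalent. We determine how far this agreement extends from one specification to another, when both explain the same choices from all menus of $n$ items. Salient and competitive attention always admit a common preference. Optimal and competitive attention can always be made to agree on at least $\sum_{k\le n}\lfloor\log_2k\rfloor$ pairs of items, and for some choices on no more. For optimal and salient attention the corresponding guarantee has order $n\log n$. For choices that fit all three specifications we again compute the guarantee between optimal and competitive attention exactly, and it has order $n^{3/2}$. Thus two subclasses of limited attention may fit the data perfectly and be forced to disagree on almost every welfare comparison.
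\end{abstract}

\section*{Introduction}

In a choice with limited attention \citep{MNO}, the decision maker (DM) maximizes a preference over the items that she notices. \citet{CP} single out three specifications of this model, called \textit{optimal}, \textit{salient}, and \textit{competitive} limited attention. The first is behaviorally equivalent to shortlisting, the second to general temptation and to conspicuity based reference dependence, and the third to list rationality. They also prove that each specification shares a preference with its equivalent models. An experimenter can therefore pass between equivalent models without revising his welfare judgments.

The three specifications overlap, so the experimenter may also be unable to tell them from one another. In this note we ask how much of the welfare agreement survives in that case. There is some reason for optimism, since all three are subclasses of limited attention and respect its revealed preference. We take the most favorable view: given a choice function that fits two specifications, we select a preference for each so that the two agree on as many of the $\binom n2$ pairs of items as possible.

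In one case the result of Carpentiere and Petralia extends in full. Any choice with both salient and competitive limited attention has a single explanation that is valid for both (Theorem~\ref{T:sc}). In the other two cases the share of agreement can vanish as $n$ grows. Between optimal and competitive attention, the guaranteed number of agreeing pairs is exactly $\sum_{k\le n}\lfloor\log_2k\rfloor$ (Theorem~\ref{T:oc}). Between optimal and salient attention it lies between about $1.44\,n\log_2n$ and $2.5\,n\log_2n$. The lower bound, which is defined by the Fibonacci numbers, is exact if the preference under optimal attention is prescribed (Theorem~\ref{T:os}). For choices that fit all three specifications, the guarantee between optimal and competitive attention rises to $\frac{2\sqrt2}{3}n^{3/2}+O(n)$, and we find its value for every $n$ (Theorem~\ref{T:all}).

\textit{Related literature.--} It is known that two models can fit the same choices and rank some items in opposite ways. Small examples are discussed by \citet{MNO} and \citet{LMNO}, and the methodological issue by \citet{MM14}. The closest work is that of \citet[Section~3]{CP}, who exhibit a choice function on at most five items in each intersection of their subclasses. Some of these are explained with one preference and others with two. They do not ask when two preferences are needed, or how far apart they must be, and we know of no earlier bound on this distance. \citet{FN} study how few comparisons a single two-stage model reveals, and \citet{AG} enumerate the primitives that fit experimental data on four and five items.

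We build on the analysis of shortlisting and list rationality by \citet{Y}, and on that of temptation, conspicuity, and salience by \citet{RS}, \citet{KMS}, and \citet{GPW}. The idea of reading the primitives of a shortlisting procedure from pairs and cyclic triples comes from \citet{DH} and \citet{H}. Our Lemma~\ref{L:tri} is of this kind.

Section~\ref{S:pre} fixes notation. Section~\ref{S:two} treats the three pairs of specifications, and Section~\ref{S:three} their common intersection. Section~\ref{S:end} concludes. Proofs are collected in the Appendix.

\section{Preliminaries}\label{S:pre}

Let $X$ be a set of $n\ge1$ items. A \textit{menu} is a nonempty subset of $X$. A \textit{choice function} $c$ selects an item $c(A)\in A$ from every menu $A$, and a \textit{choice correspondence} $\Gamma$ selects a nonempty set $\Gamma(A)\subseteq A$. We write $xy$ for $\{x,y\}$, $A\setminus x$ for $A\setminus\{x\}$, and so on. An \textit{order} is a strict linear order, and $x\rhd y$ means that $x$ is better than $y$. For a strict partial order $>$, the set $\max(A,>)$ consists of the items $x\in A$ such that $y>x$ for no $y\in A$.

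\begin{definition}[\citealp{CP}]
Let $\Gamma$ be a choice correspondence and $\rhd$ an order, with $c(A)=\max(\Gamma(A),\rhd)$ for all $A$. The pair $(\Gamma,\rhd)$ \textit{explains} $c$ by optimal, salient, or competitive limited attention if the corresponding condition holds for all menus $B$ with $|B|\ge2$ and all $x\in B$.
\begin{itemize}
\item \textit{Optimal}: $\Gamma(B)\setminus x\subseteq\Gamma(B\setminus x)$, with equality if $x\notin\Gamma(B)$; and $y\in\Gamma(xy)\cap\Gamma(B\setminus x)$ implies $y\in\Gamma(B)$.
\item \textit{Salient}: $\Gamma(B\setminus x)=\Gamma(B)\setminus x$ unless $x=c(B)$ or $x=\min(B,\rhd)$.
\item \textit{Competitive}: $\Gamma(B\setminus x)=\Gamma(B)$ if $x\notin\Gamma(B)$; and $t=\max(B,\rhd)$ belongs to $\Gamma(B)$ if and only if it belongs to $\Gamma(\{t,c(B\setminus t)\})$.
\end{itemize}
In these cases $c$ is called, respectively, a \textit{COLA}, a \textit{CSLA}, or a \textit{CCLA}.
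\end{definition}

The salient specification is due to \citet{GPW}. For short, we call $\rhd$ an \textit{optimal}, \textit{salient}, or \textit{competitive preference} of $c$ if it appears in an explanation of that kind. We use the following known description of these preferences; see Corollaries~1 and~2, Lemma~5, and the Appendix of \citet{CP}.

\begin{lemma}[\citealp{CP}]\label{L:known}
An order $\rhd$ is
\begin{itemize}
\item[\rm(i)] an optimal preference of $c$ if and only if there is a strict partial order $>$ such that $c(A)=\max(\max(A,>),\rhd)$ for all $A$;
\item[\rm(ii)] a salient preference of $c$ if and only if $c(A\setminus x)=c(A)$ whenever $x\in A$ differs from $c(A)$ and from $\min(A,\rhd)$;
\item[\rm(iii)] a competitive preference of $c$ if and only if $c(A)=c(\{t,c(A\setminus t)\})$ whenever $|A|\ge2$ and $t=\max(A,\rhd)$.
\end{itemize}
In cases {\rm(ii)} and {\rm(iii)} one may take $\Gamma(A)=\{x\in A: x=c(A)\text{ or }c(A)\rhd x\}$.
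\end{lemma}

In case (i) we say that $(>,\rhd)$ \textit{describes} $c$.

\begin{definition}
The \textit{agreement} $\agr(\rhd,\rhd')$ of two orders is the number of unordered pairs of items that they rank in the same way. If $c$ fits two specifications, their \textit{agreement on $c$} is the maximum of $\agr(\rhd,\rhd')$, where $\rhd$ is a preference of $c$ under the first and $\rhd'$ is one under the second.
\end{definition}

Thus $\binom n2-\agr(\rhd,\rhd')$ is the Kendall distance between the two orders.

Our arguments rest on binary cycles. We write $x\to y$, and say that $x$ \textit{beats} $y$, if $x\ne y$ and $c(xy)=x$.

\begin{definition}
A \textit{triangle} of $c$ is a triple $(y,x,z)$ such that $y\to x\to z\to y$ and $c(xyz)=x$. We call $y$ its \textit{competitor}, $x$ its \textit{target}, and $z$ its \textit{decoy}. The triangle \textit{beats} an item $w$ if each of $x,y,z$ beats $w$.
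\end{definition}

The names are borrowed from the attraction effect. Any cycle of length three is a triangle in exactly one way. Consider the following conditions on an order $\rhd$, each required of every triangle $(y,x,z)$:
\begin{itemize}
\item[(O)] $y\rhd x\rhd z$;
\item[(C)] $x\rhd y$ and $x\rhd z$;
\item[(S)] $x\rhd z$, $y\rhd z$, and $w\rhd z$ for every $w$ beaten by the triangle.
\end{itemize}

\begin{lemma}\label{L:tri}
Let $c$ be a COLA or a CCLA.
\begin{itemize}
\item[\rm(i)] Optimal preferences of $c$ satisfy {\rm(O)}, competitive ones satisfy {\rm(C)}, and salient ones satisfy {\rm(S)}.
\item[\rm(ii)] If $c$ is a COLA, any order satisfying {\rm(C)} is a competitive preference, and any order satisfying {\rm(S)} is a salient preference.
\item[\rm(iii)] If $c$ is a CSLA and a CCLA, any order satisfying both {\rm(S)} and {\rm(C)} is a salient and a competitive preference.
\end{itemize}
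\end{lemma}

Finally, let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers. Consider the three nondecreasing sequences in which each integer $d\ge0$ occurs, respectively, $2^d$, $F_{d+1}$, and $d+1$ times. We denote the sums of their first $n$ terms by
\begin{align*}
\beta(n)&=0+1+1+2+2+2+2+\cdots=n\log_2n+O(n),\\
\varphi(n)&=0+1+2+2+3+3+3+\cdots=n\log_\tau n+O(n),\\
\sigma(n)&=0+1+1+2+2+2+3+\cdots=\tfrac{2\sqrt2}{3}\,n^{3/2}+O(n),
\end{align*}
where $\tau=(1+\sqrt5)/2$. The number $\beta(n)=\sum_{k=1}^n\lfloor\log_2k\rfloor$ is the least sum of depths in a binary tree with $n$ nodes \citep[Section~2.3.4.5]{K}.

\section{Agreement between two specifications}\label{S:two}

\subsection{Salient and competitive limited attention}

These two specifications constrain the preference in different ways. Salience ranks a decoy below items outside its triangle, while competition ranks a target above its competitor. The two sets of constraints turn out to be compatible whenever each specification fits the data.

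\begin{theorem}\label{T:sc}
If $c$ is a CSLA and a CCLA, then some pair $(\Gamma,\rhd)$ explains $c$ both by salient and by competitive limited attention.
\end{theorem}

\citet{CP} find such a pair for their four-item example $c_6$. By Theorem~\ref{T:sc}, one exists throughout the intersection. The experimenter need not decide between salience and competition in order to propose a preference and consideration sets.

\subsection{Optimal and competitive limited attention}

Conditions (O) and (C) rank the competitor and the target of a triangle in opposite ways. Under optimal attention the decoy hides a better item. Under competitive attention the item chosen from a cycle is the best of the three.

\begin{corollary}\label{C:rat}
A choice function has a preference that is both optimal and competitive if and only if it is rationalizable by an order.
\end{corollary}

The two specifications do agree that a target is better than its decoy. Producing many conflicts therefore requires some agreement, and the next result says exactly how much.

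\begin{theorem}\label{T:oc}
The following hold for every $n$.
\begin{itemize}
\item[\rm(i)] If $c$ is a COLA and a CCLA, then for each optimal preference $\rhd$ there is a competitive preference $\rhd'$ with $\agr(\rhd,\rhd')\ge\beta(n)$.
\item[\rm(ii)] Some $c$ is a COLA and a CCLA, and satisfies $\agr(\rhd,\rhd')\le\beta(n)$ for every optimal preference $\rhd$ and every competitive preference $\rhd'$.
\end{itemize}
\end{theorem}

In the extremal example the items are the nodes of a balanced binary tree, and each item hides its left subtree. The conflicting pairs do not depend on the preferences selected. With $127$ items, for instance, the two specifications reveal opposite rankings of $7359$ of the $8001$ pairs. The conflict also reaches the top of the ranking.

\begin{corollary}\label{C:top}
If $n=2^h-1$, some choice function is a CCLA and has a unique optimal preference, with the following property. The best item of the optimal preference is among the $h$ worst items of every competitive preference, and the best item of every competitive preference is among the $h$ worst items of the optimal one.
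\end{corollary}

\subsection{Optimal and salient limited attention}

Conditions (O) and (S) never conflict within a triangle. Nevertheless, the items that triangles beat can force an almost complete reversal.

\begin{theorem}\label{T:os}
The following hold for every $n$.
\begin{itemize}
\item[\rm(i)] If $c$ is a COLA and a CSLA, then for each optimal preference $\rhd$ there is a salient preference $\rhd'$ with $\agr(\rhd,\rhd')\ge\varphi(n)$.
\item[\rm(ii)] Some CSLA has an optimal preference $\rhd$ such that $\agr(\rhd,\rhd')\le\varphi(n)$ for every salient preference $\rhd'$.
\item[\rm(iii)] If $n\ge5$, some CSLA has a unique optimal preference $\rhd$, and
\[
\agr(\rhd,\rhd')\le\tfrac52\,n\log_2n+2n
\]
for every salient preference $\rhd'$.
\end{itemize}
\end{theorem}

Parts (i) and (ii) give the exact guarantee for an experimenter who has already adopted an optimal preference. Parts (i) and (iii) show that the freedom to select both preferences improves this guarantee by at most a constant factor.

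\section{Choices that fit all three specifications}\label{S:three}

The intersection of the three subclasses is a natural place to look for robust welfare conclusions. The guarantee between optimal and competitive attention is indeed larger there, but it remains a vanishing share of all pairs.

\begin{theorem}\label{T:all}
The following hold for every $n$.
\begin{itemize}
\item[\rm(i)] If $c$ is a COLA, a CSLA, and a CCLA, then for each optimal preference $\rhd$ there is a competitive preference $\rhd'$ with $\agr(\rhd,\rhd')\ge\sigma(n)$.
\item[\rm(ii)] Some $c$ is a COLA, a CSLA, and a CCLA, and satisfies $\agr(\rhd,\rhd')\le\sigma(n)$ for every optimal preference $\rhd$ and every competitive preference $\rhd'$.
\end{itemize}
\end{theorem}

Table~\ref{Tab} collects the four theorems.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|c|}
\hline
Specifications compared & Choices that fit & Least agreement\\
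\hline
salient, competitive & both & $\binom n2$\\
optimal, competitive & both & $\beta(n)$\\
optimal, salient & both & $\Theta(n\log n)$\\
optimal, competitive & all three & $\sigma(n)$\\
\hline
\end{tabular}
\caption{The minimum, over choice functions on $n$ items, of the agreement of two specifications.}\label{Tab}
\end{table}

\section{Concluding remarks}\label{S:end}

The welfare agreement found by \citet{CP} extends to exactly one pair of their three specifications. For the other two pairs, observing every menu may leave the experimenter with two perfect explanations and nearly opposite rankings. In such cases, evidence on how consideration sets are formed decides the direction of almost every welfare comparison.

We have not determined the leading constant in the third row of Table~\ref{Tab}, where both preferences are free. Our bounds on the coefficient of $n\log_2n$ are $1/\log_2\tau\approx1.44$ and $2.5$. We also leave open the least agreement of optimal and salient attention among choices that fit all three specifications.

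\section*{Appendix: proofs}

\proofof{Lemma~\ref{L:tri}}
We first record three facts. If $c$ is a COLA or a CCLA, then
\begin{equation}\label{E:cond}
\text{an item of $A$ that beats all other items of $A$ is chosen from $A$.}
\end{equation}
For a CCLA this follows by induction from Lemma~\ref{L:known}(iii). Suppose that $(>,\rhd_0)$ describes $c$. Then $a>b$ implies $a\to b$, and $\to$ coincides with $\rhd_0$ on each set $\max(A,>)$. Hence an item that beats all others lies in $\max(A,>)$ and is best there.

Next, if $(>,\rhd_0)$ describes $c$, then
\begin{equation}\label{E:star}
w\in A,\ w\to c(A)\quad\Longrightarrow\quad (w,c(A),z)\text{ is a triangle for some }z\in A\text{ with }z>w.
\end{equation}
Indeed, $x=c(A)$ beats the other items of $\max(A,>)$, so $w\notin\max(A,>)$. By transitivity, $z>w$ for some $z\in\max(A,>)$, and $z\ne x$ because $w\to x$. Thus $w\to x\to z\to w$. Since $\max(wxz,>)=xz$, we have $c(wxz)=x$.

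Finally, if $\rhd$ is a salient preference, repeated use of Lemma~\ref{L:known}(ii) gives
\begin{equation}\label{E:ref}
\{c(A),\min(A,\rhd)\}\subseteq B\subseteq A\quad\Longrightarrow\quad c(B)=c(A).
\end{equation}

\textit{Part (i).} Let $(y,x,z)$ be a triangle. Suppose that $(>,\rhd)$ describes $c$. By \eqref{E:star}, $z>y$. Since $c(xyz)=x$, neither $y>x$ nor $z>x$ holds. Since $y\to x$, we have $x\not>y$, and so $x\not>z$ by transitivity. The choices from $xy$ and $xz$ therefore follow $\rhd$, which gives (O).

Suppose that $\rhd$ is competitive. Write the cycle as $t\to a\to b\to t$, where $t$ is its best item. Then $c(xyz)=c(\{t,c(ab)\})=t$, which gives (C).

Suppose that $\rhd$ is salient. Removing $z$ from $xyz$ changes the choice, so $z=\min(xyz,\rhd)$. Assume that the triangle beats $w$ and that $z\rhd w$. Let $a=c(xyzw)$, and take $b\in xyz$ with $b\to a$. Then $c(\{a,b,w\})$ equals $a$ by \eqref{E:ref} and $b$ by \eqref{E:cond}, a contradiction. This gives (S).

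For the remaining parts, let $\rhd$ satisfy (S). Given a menu $A$ and $r=\min(A,\rhd)$, put
\[
M=\{r\}\cup\{a\in A:a\to r\}.
\]
A triangle in $M$ could not contain $r$, so it would beat $r$, contrary to (S). Hence $\to$ is transitive on $M$. Let $m_\rhd(A)$ be the item of $M$ that beats all others. Removing from $A$ an item other than $r$ and $m_\rhd(A)$ changes neither of them. By Lemma~\ref{L:known}(ii), \textit{if $c=m_\rhd$, then $\rhd$ is a salient preference.}

\textit{Part (ii).} Let $(>,\rhd_0)$ describe $c$. Suppose first that $\rhd$ satisfies (S), and put $x=c(A)$. By \eqref{E:star} and (S), $r$ does not beat $x$, so $x\in M$. Assume that some $w\in M$ beats $x$, and take a triangle $(w,x,z)$ in $A$. Then $w\ne r$ and $z\notin M$, so $z\to w\to r\to z$. By (S), this is the triangle $(z,w,r)$. Condition (O) now gives both $z\rhd_0w$ and $w\rhd_0z$, which is impossible. Thus $c=m_\rhd$.

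Suppose instead that $\rhd$ satisfies (C). For $|A|\ge2$ put $t=\max(A,\rhd)$, $a=c(A\setminus t)$, and $b=c(A)$. We show that $b=c(at)$.
\begin{itemize}
\item If $b=t$ and $a\to t$, then \eqref{E:star} gives $z\in A\setminus t$ with $z>a$, contrary to $a=c(A\setminus t)$.
\item If $b=a$ and $t\to a$, then \eqref{E:star} and (C) give $a\rhd t$, which is false.
\item If $b\notin at$, then $a,b\in\max(A\setminus t,>)$, so $a\to b$. By \eqref{E:star} there is a triangle $(a,b,z)$ in $A$ with $z>a$. Necessarily $z=t$, and (C) gives $b\rhd t$, which is false.
\end{itemize}

\textit{Part (iii).} Let $\rhd_s$ be a salient preference. We first show that $c=m_{\rhd_s}$. Define $r$ and $M$ from $\rhd_s$, and put $a=c(A)$. By \eqref{E:ref}, $c(\{a,r\})=a$, so $a\in M$. If some $b\in M$ beat $a$, then $c(\{a,b,r\})$ would equal $a$ by \eqref{E:ref} and $b$ by \eqref{E:cond}. Thus $a=m_{\rhd_s}(A)$.

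Now let $\rhd$ satisfy (S) and (C). If $\rhd$ and $\rhd_s$ have the same worst item in $A$, then $m_\rhd(A)=m_{\rhd_s}(A)$. Otherwise name their worst items $r,r'$ so that $r\to r'$, and let $M,M'$ be the corresponding sets. No triangle in $A$ contains both $r$ and $r'$, since each would be its decoy. So $a\to r$ implies $a\to r'$ for $a\in A$, and $M\subseteq M'$. The top item of $M'$ equals or beats $r$. It therefore lies in $M$, and it is the top item of $M$. We conclude that $m_\rhd=c$, so $\rhd$ is salient.

Finally, let $|A|\ge2$, define $r$ and $M$ from $\rhd$, and put $t=\max(A,\rhd)$. Then $a=c(A\setminus t)$ is the top item of $M\setminus t$. If $t\in M$, transitivity gives $c(A)=c(at)$. If $t\notin M$, then $c(A)=a$. In this case $t\to a$ would make $(t,a,r)$ a triangle, contrary to (C), so again $c(A)=c(at)$. Hence $\rhd$ is competitive. \qed

\medskip
Two consequences of (O) will be used repeatedly. Given an optimal preference $\rhd$, call an arrow $u\to v$ \textit{inverted} if $v\rhd u$. Then \textit{each triangle has exactly one inverted arrow, and this arrow leaves the decoy.}

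Moreover, each of our examples is described by a pair $(>,\rhd)$ in which $u>v$ implies $v\rhd u$. We then say that $u$ \textit{hides} $v$ when $u>v$. The inverted arrows are exactly the pairs in $>$, and so
\begin{equation}\label{E:list}
(y,x,z)\text{ is a triangle}\iff y\rhd x\rhd z,\quad z>y,\quad x\not>y,\quad z\not>x.
\end{equation}

\proofof{Theorem~\ref{T:sc}}
Fix a salient preference $\rhd_s$ and a competitive preference $\rhd_{co}$. Write $v\sqsubset w$ if there is a triangle $(y,x,z)$ such that either
\begin{itemize}
\item[(a)] $v=z$, and $w$ is $x$, $y$, or an item beaten by the triangle; or
\item[(b)] $v=y$ and $w=x$.
\end{itemize}
It suffices to show that $\sqsubset$ has no circuit. An order with $w\rhd v$ whenever $v\sqsubset w$ then exists and satisfies (S) and (C). Lemma~\ref{L:tri}(iii) and the last sentence of Lemma~\ref{L:known} complete the proof.

Assume that there is a circuit, and let $u$ be its $\rhd_s$-worst item. Put
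\[
A=\{u\}\cup\{a:a\rhd_su\},\qquad B=\{b\in A:b\to u\text{ and }u\rhd_{co}b\}.
\]
By (S), $u$ is the decoy of every triangle in $A$ that contains it. It follows that
\begin{equation}\label{E:key}
w\in A,\quad u\to w,\quad b\in B\quad\Longrightarrow\quad b\to w.
\end{equation}
Otherwise $(w,b,u)$ would be a triangle, and (C) would give $b\rhd_{co}u$.

The order $\rhd_s$ respects all pairs of type (a), so the circuit enters $u$ by a pair of type (b). The predecessor of $u$ thus lies in $B$, while $u\notin B$. Hence the circuit contains a pair $v\sqsubset b$ with $v\in A\setminus B$ and $b\in B$.

Suppose that this pair has type (b), so that $v\to b$ and $b\rhd_{co}v$. Then $v\ne u$, and \eqref{E:key} yields $v\to u$. Since $u\rhd_{co}b\rhd_{co}v$, we get $v\in B$, which is false.

The pair therefore has type (a), and it comes from a triangle $(y,x,v)$. By (S), $x,y\in A\setminus u$. There are three cases.
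\begin{itemize}
\item $v=u$. Since $b\to u$, we must have $b=x$. Then (C) gives $b\rhd_{co}u$, a contradiction.
\item $u\to v$. By \eqref{E:key}, $b\to v$, so $b=x$. Since $y\to b$, \eqref{E:key} yields $y\to u$. Also $u\rhd_{co}b\rhd_{co}y$, so $y\in B$. But then $v\to y$ contradicts \eqref{E:key}.
\item $v\to u$. Since $v\notin B$, we have $x\rhd_{co}v\rhd_{co}u$, so $b\ne x$. Moreover $x\to u$, for otherwise $(x,v,u)$ would be a triangle and $v\rhd_{co}x$. By (S), the triangle $(y,x,v)$ does not beat $u$, so $u\to y$. Thus $b\ne y$, and the triangle beats $b$. But then $y\to b$ contradicts \eqref{E:key}. \qed
\end{itemize}

\proofof{Corollary~\ref{C:rat}}
If an order satisfies (O) and (C), there is no triangle. Then $\to$ is an order, and it rationalizes $c$ by \eqref{E:cond}. Conversely, a rationalizing order and $\Gamma(A)=A$ explain $c$ under both specifications. \qed

\proofof{Theorem~\ref{T:oc}}
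We need a lemma.

\begin{lemma}\label{L:split}
Let $c$ be a COLA and a CCLA, and let $r\in A$ be the decoy of every triangle in $A$ that contains it. Put $K=\{a\in A:r\to a\}$ and $L=\{a\in A:a\to r\}$.
\begin{itemize}
\item[\rm(a)] No triangle of $c$ has its target in $K$ and its decoy in $L$.
\item[\rm(b)] A triangle in $A$ lies in $K$, or lies in $L$, or has its competitor in $K$ and its target in $L$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\rhd$ be optimal and $\rhd_{co}$ competitive. If $k\in K$ beats $l\in L$, then $(k,l,r)$ is a triangle, so $k\rhd l$ and $l\rhd_{co}k$. In any triangle $(y,x,z)$ we have $x\to z$ and $x\rhd_{co}z$, which proves (a). We also have $z\to y$ and $y\rhd z$, so $y\in L$ implies $z\notin K\cup r$.

Now let $(y,x,z)$ lie in $A$, so that $r\notin xy$. If $y\in L$, then $z\in L$, and $x\in L$ by (a). If $x,y\in K$, then $z\ne r$ because $x\to z$, and $z\in K$ by (a). The only other case is $y\in K$ and $x\in L$.
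\end{proof}

\textit{Part (i).} We define an order $\rhd_A$ on each menu $A$ by recursion. Let $r=\min(A,\rhd)$. By (O), Lemma~\ref{L:split} applies. Rank $L$ first, according to $\rhd_L$; then $K$, according to $\rhd_K$; and $r$ last. Empty sets are skipped.

Fix a triangle $(y,x,z)$. We claim that $x\rhd_Az$ for every $A\supseteq xz$. We have $x\ne r$, and the claim is clear if $z=r$. If $x$ and $z$ lie both in $K$ or both in $L$, it follows by induction. Otherwise $x\in L$ and $z\in K$ by Lemma~\ref{L:split}(a), and it holds again. In the same way, induction and Lemma~\ref{L:split}(b) give $x\rhd_Ay$ for every $A\supseteq xyz$. Thus $\rhd_X$ satisfies (C), and it is competitive by Lemma~\ref{L:tri}(ii).

The recursion arranges $X$ in a binary tree, with root $r$ and subtrees $K$ and $L$. Each node is worse than all its descendants under both $\rhd$ and $\rhd_X$. So $\agr(\rhd,\rhd_X)$ is at least the sum of the depths. At most $2^d$ nodes have depth $d$, and hence this sum is at least $\beta(n)$.

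\textit{Part (ii).} Let $X$ be a binary tree in which all levels are full, except possibly the last. Define $\rhd$ by ranking, at each node, the left subtree first, then the right subtree, and then the node. Put $z>y$ if $y$ is in the left subtree of $z$. This is a strict partial order. Let $(>,\rhd)$ describe $c$.

By \eqref{E:list}, $(y,x,z)$ is a triangle exactly when $y$ is in the left subtree and $x$ is in the right subtree of $z$. The order that ranks the right subtree first, then the left subtree, and then the node satisfies (C). So $c$ is a CCLA.

If neither of two items is an ancestor of the other, they are the competitor and the target of a triangle. Any optimal and any competitive preference rank them in opposite ways. The remaining pairs number $\beta(n)$. \qed

\proofof{Corollary~\ref{C:top}}
Take the preceding example with $n=2^h-1$. Any two items lie in a common triangle, so (O) determines the optimal preference. Its best item is the leftmost leaf, and a competitive preference can rank only the $h-1$ ancestors of this leaf below it. Every item except the rightmost leaf is a competitor or a decoy, so that leaf is best in every competitive preference. Only its $h-1$ ancestors follow it in the optimal preference. \qed

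\proofof{Theorem~\ref{T:os}}
Let $c$ have an optimal preference $\rhd$ and a salient preference $\rhd_s$. Call $u\in A$ \textit{eligible in $A$} if it is the decoy of every triangle in $A$ that contains it, and no triangle in $A$ beats it. By (S), $\min(A,\rhd_s)$ is eligible. Let $e(A)$ be the $\rhd$-worst eligible item of $A$.

\begin{lemma}\label{L:elig}
Let $u=e(A)$, $B=\{v\in A:u\rhd v\}$, and $v\in B$. Then
\begin{itemize}
\item[\rm(a)] $u\to v$, and
\item[\rm(b)] some triangle in $A\setminus B$ beats $v$.
\end{itemize}
\end{lemma}

\begin{proof}
No item of $B$ is eligible in $A$.

(a) Assume that some item of $B$ beats $u$, and let $v$ be the $\rhd$-worst such item. Any $a\in A$ that beats $v$ also beats $u$. Otherwise $u\to a\to v\to u$ would be a triangle with decoy $v$, contrary to the eligibility of $u$. In particular, no triangle in $A$ beats $v$.

Since $v$ is not eligible, there is a triangle $(y,x,z)$ in $A$ with $v\in xy$. Then $u\rhd v\rhd z$, and the choice of $v$ yields $u\to z$. If $v=y$, then $z\to v$ and so $z\to u$, which is false. If $v=x$, then $y\to v$ and so $y\to u$. Now $y\to u\to z\to y$ is a triangle with decoy $z$, again contrary to the eligibility of $u$.

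(b) Assume that the claim fails, and let $v$ be the $\rhd_s$-worst item of $B$ for which it does. As $v$ is not eligible, there is a triangle $(y,x,z)$ in $A$ that beats $v$ or has $v\in xy$. By (S), $v\rhd_sz$. Also $z\in B$, for otherwise the triangle would lie in $A\setminus B$ by (O), and could neither contain nor beat $v$. By the choice of $v$, some triangle $T$ in $A\setminus B$ beats $z$. If $d$ is the decoy of $T$, then
\begin{equation}\label{E:chain}
v\rhd_sz\rhd_sd.
\end{equation}
Since $T$ does not beat $v$, we have $v\to t$ for some $t\in T$. Every arrow from $v$ to $T$ is inverted.

If $z\to v$, then $t\to z\to v\to t$ has decoy $v$, contrary to (S) and \eqref{E:chain}. So $v\to z$. This forces $v=x$, and hence $y\to v$. Note that $y\ne d$, since $d\to z\to y$. If $y\to d$, then $y\to d\to z\to y$ has decoy $z$, contrary to \eqref{E:chain}. So $d\to y$. If $v\to d$, then $d\to y\to v\to d$ has decoy $v$, contrary to \eqref{E:chain}. So $d\to v$.

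Thus $v$ beats some but not all items of $T$. Going around $T$, we find $t',t''\in T$ with $v\to t'\to t''\to v$. This triangle has decoy $v$ and beats $z$. By (S), $z\rhd_sv$, contrary to \eqref{E:chain}.
\end{proof}

\textit{Part (i).} Build $\rhd'$ from the bottom, by repeatedly removing $e(A)$ from the set $A$ of remaining items. By eligibility, the first item removed from a triangle is its decoy, and no item beaten by the triangle is removed earlier. So $\rhd'$ satisfies (S), and it is salient by Lemma~\ref{L:tri}(ii).

Put $P_u=\{a:a\rhd u\text{ and }a\rhd'u\}$ and $h(u)=|P_u|$. Then $\agr(\rhd,\rhd')=\sum_uh(u)$. Let $n_d$ be the number of items with $h(u)=d$. We claim that
\begin{equation}\label{E:fib}
n_d\le1+\sum_{0\le j\le d-2}n_j.
\end{equation}
Since $1+F_1+\dots+F_{d-1}=F_{d+1}$, induction then gives $n_d\le F_{d+1}$, and so $\sum_uh(u)\ge\varphi(n)$.

Let $u_1\rhd\dots\rhd u_m$ be the items with $h(u)=d$. If $a\in P_u$, then $P_a\subsetneq P_u$. Hence $u_m\rhd'\dots\rhd'u_1$. When $u_i$ is removed, each $u_j$ with $j>i$ belongs to the set $B$ of Lemma~\ref{L:elig}, and $A\setminus B=P_{u_i}\cup u_i$. So $u_i\to u_j$ for $i<j$. Moreover, for each $i<m$, some triangle $(y,x,z)$ in $P_{u_i}\cup u_i$ beats $u_{i+1}$. We select an item $w_i$ from it.
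\begin{itemize}
\item If $z=u_i$, put $w_i=y$.
\item Otherwise the triangle lies in $P_{u_i}$, and it does not beat the eligible item $u_i$. If both $x$ and $y$ beat $u_i$, then $u_i\to z\to y\to u_i$ would have two inverted arrows. So $u_i$ beats some $w_i\in xy$.
\end{itemize}
In both cases $u_i\to w_i\to u_{i+1}$. The set $P_{u_i}$ contains $P_{w_i}$, the item $w_i$, and an item that is $\rhd$-worse than $w_i$: namely $x$ in the first case and $z$ in the second. Therefore $h(w_i)\le d-2$.

It remains to show that $w_1,\dots,w_{m-1}$ are distinct. Assume that $w_i=w_j$ with $i<j$. As $u_j\to w_i\to u_{i+1}$, we have $j>i+1$. Then $w_i\to u_{i+1}\to u_j\to w_i$ is a triangle with decoy $u_j$. Condition (S) gives $u_{i+1}\rhd'u_j$, which is false. This proves \eqref{E:fib}.

\textit{Part (ii).} We use the classical Fibonacci rabbit tree. Every node has a first child, and a node has a second child exactly when it is itself a first child. There are $F_{d+1}$ nodes at depth $d$. Let $X$ consist of $n$ nodes of least depth.

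Define $\rhd$ by ranking each node first, then its first subtree, and then its second subtree. Let $W(y)$ be the subtree of $X$ rooted at the first child of the first child of $y$; it is empty if that node is absent. Put $z>y$ if $z\in W(y)$. This is a strict partial order. Let $(>,\rhd)$ describe $c$. By \eqref{E:list}, $(y,x,z)$ is a triangle exactly when $x$ is the first child of $y$ and $z\in W(y)\setminus W(x)$.

Consider the order that ranks each node first, then its second subtree, and then its first subtree. The decoy $z$ of a triangle $(y,x,z)$ is below its ancestors $x$ and $y$. An item below $z$ is either a descendant of $z$, and then beats $y$, or it precedes $z$ in $\rhd$ without being an ancestor of $z$, and then beats $z$. So this order satisfies (S), and $c$ is a CSLA.

Now let $u\rhd v$, where $u$ is not an ancestor of $v$. Their nearest common ancestor $y_1$ has two children, so it is the first child of a node $y_0$. Let $y_0,y_1,y_2,\dots$ be the path of first children. Then $u\in W(y_0)$, and $v$ is in the second subtree of $y_1$. For the largest $k$ with $u\in W(y_k)$, the triple $(y_k,y_{k+1},u)$ is a triangle. Its items precede $v$ in $\rhd$ and are not hidden by $v$, so it beats $v$. Hence $v\rhd'u$ for every salient preference $\rhd'$. Agreement is thus confined to pairs of an ancestor and a descendant, which number $\varphi(n)$.

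\textit{Part (iii).} Write $n=3m+2+k$, with $m\ge1$ and $k\in\{0,1,2\}$. Take a binary tree with $m$ nodes whose levels are full, except possibly the last, which is filled from the right. Number the nodes $1,\dots,m$ so that each node is followed by its left subtree and then by its right subtree. Node $i$ carries three \textit{tree items} $a_i,b_i,d_i$. Let $L_i$ and $R_i$ be the sets of items carried by its left and right subtrees. The other items are $f$, $g$, and $d_i$ for $-k<i\le0$. Define
\[
d_{1-k}\rhd\dots\rhd d_0\rhd a_1\rhd b_1\rhd d_1\rhd\dots\rhd a_m\rhd b_m\rhd d_m\rhd f\rhd g,
\]
where the initial segment is absent if $k=0$. Define $>$ by the following rules:
\begin{itemize}
\item for $i\ge1$, $d_i$ hides $a_i$, and each item of $L_i\cup\{f,g\}$ hides $b_i$;
\item $a_i$ and $d_i$, when they exist, are hidden by $f$ if $m-i$ is odd, and by $g$ if $m-i$ is even.
\end{itemize}
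To check transitivity, let $u>v>w$. If $w=a_i$, then $v=d_i$, and $u$ is the item of $fg$ that hides both $d_i$ and $a_i$. Otherwise $w=b_i$ and $v\in L_i$, so $u\in L_i\cup\{f,g\}$. In both cases $u>w$. Let $(>,\rhd)$ describe $c$.

By \eqref{E:list}, the triangles whose decoy is neither $f$ nor $g$ are
\begin{equation}\label{E:two}
(a_i,b_i,d_i)\qquad\text{and}\qquad(b_i,d_i,u)\ \text{ with }u\in L_i.
\end{equation}
For $i<m$, the item $d_i$ and its successor in $\rhd$ form a triangle with whichever of $f,g$ hides $d_i$. Also $(d_m,f,g)$ is a triangle. Any two consecutive items thus lie in a common triangle, and by (O) the optimal preference is unique.

To see that $c$ is a CSLA, rank first the items $d_i$ with $i\le0$, then the tree items, then $f$, and then $g$. Within the subtree of node $i$, use recursively the sequence
\[
a_i,\quad b_i,\quad R_i,\quad d_i,\quad L_i.
\]
We check (S). Each decoy is the worst item of its triangle, so we need only show that no triangle beats an item below its decoy. Nothing is below $g$. If the decoy is $f$, then the target is not hidden by $f$, so it is hidden by $g$; the triangle does not beat $g$. For a triangle in \eqref{E:two}, every item $w$ below the decoy beats $b_i$. Indeed, either $w\in L_i\cup\{f,g\}$, and $w$ hides $b_i$; or $w\in L_j\cup d_j$ for a node $j$ that has $i$ in its right subtree, and then $w\rhd b_i$ and $b_i\not>w$.

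Both triangles in \eqref{E:two} beat every item of $R_i$. Every salient preference $\rhd'$ therefore ranks $R_i$ above $L_i\cup d_i$, contrary to $\rhd$. We count the other pairs. At most $4n$ contain an item that is not a tree item, and $3m\le n$ lie within a node. Since $|L_i|\le|R_i|$, the rest number
\[
\sum_{i=1}^m\bigl(3|L_i|+2|R_i|\bigr)\le\frac52\sum_{i=1}^m\bigl(|L_i|+|R_i|\bigr)=\frac{15}2\,\beta(m)\le\frac52\,n\log_2\frac n3 .
\]
As $\frac52\log_23>3$, we obtain $\agr(\rhd,\rhd')\le\frac52n\log_2n+2n$. \qed

\proofof{Theorem~\ref{T:all}}
Observe that $\sigma(m)$ is the least value of $\sum(i+j)$ over sets of $m$ pairs $(i,j)$ of nonnegative integers. Take a minimizing set of size $m-b$, increase each first coordinate by one, and add $(0,0),\dots,(0,b-1)$. This gives
\begin{equation}\label{E:s1}
\sigma(m)\le\sigma(m-b)+(m-b)+\binom b2\qquad(1\le b\le m).
\end{equation}
If $\sigma(m)-\sigma(m-1)=d$, then $m-1\ge d(d+1)/2\ge2d-1$. Hence
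\begin{equation}\label{E:s2}
\sigma(m)\le\sigma(m-1)+\lceil(m-1)/2\rceil.
\end{equation}

\textit{Part (i).} We show by induction on $m=|A|$ that each $A\subseteq X$ has an order that satisfies (C) for the triangles in $A$ and agrees with $\rhd$ on at least $\sigma(m)$ pairs. For $A=X$, Lemma~\ref{L:tri}(ii) then gives the result.

The case $m=0$ is trivial. Otherwise let $r=e(A)$, define $K$ and $L$ as in Lemma~\ref{L:split}, and order $K$ by the induction hypothesis. If $L$ is empty, then $r$ lies in no triangle of $A$, and it may be placed either above or below $K$. One of these positions adds at least $\lceil(m-1)/2\rceil$ agreeing pairs, and \eqref{E:s2} applies.

Suppose that $L$ is nonempty. It contains no triangle, because $r$ is eligible. Also $l\rhd r$ for all $l\in L$, by Lemma~\ref{L:elig}(a). Rank $L$ first, according to $\rhd$; then $K$; and $r$ last. By Lemma~\ref{L:split}(b), a triangle $(y,x,z)$ in $A$ that does not lie in $K$ has $y\in K$ and $x\in L$. So $x$ is ranked above $y$. It is also ranked above $z$, whether or not $z\in L$, since $x\rhd z$. Thus (C) holds.

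Put $b=|L|+1$. The new order agrees with $\rhd$ on all $\binom b2$ pairs in $L\cup r$. Each $k\in K$ supplies one more agreeing pair: $\{k,r\}$ if $k\rhd r$, and $\{k,l\}$ for any $l\in L$ if $r\rhd k$. Together with the pairs inside $K$, this gives at least $\sigma(m)$ agreeing pairs, by \eqref{E:s1}.

\textit{Part (ii).} Let $X$ be a set of $n$ pairs $(i,j)$ that minimizes $\sum(i+j)$. With each of its points, it contains every point of smaller coordinate sum. Let $\rhd$ rank lexicographically larger points higher, and put $(i,0)>(i',j')$ whenever $i<i'$. This is a strict partial order. Let $(>,\rhd)$ describe $c$. By \eqref{E:list}, the triangles are
\[
\bigl((i',j'),\,(i,j),\,(i,0)\bigr)\qquad\text{with }i<i'\text{ and }j>0.
\]
Rank first the points with $j>0$, putting smaller values of $i$ higher and breaking ties arbitrarily. Below them rank the points $(i,0)$, putting larger values of $i$ higher. This order satisfies (C). It also satisfies (S), since each item below $(i,0)$ hides $(i,0)$ and lies in no triangle with that decoy. By Lemma~\ref{L:tri}(ii), $c$ fits all three specifications.

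Consider an item $(i',j')$ and an item that is $\rhd$-worse. They are the competitor and the target of a triangle, unless the second is $(i,0)$ with $i<i'$, or $(i',j)$ with $j<j'$. There are $i'+j'$ such exceptions. Hence an optimal and a competitive preference agree on at most $\sum_{(i',j')\in X}(i'+j')=\sigma(n)$ pairs. \qed

\end{document}
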